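# The Iterated-Logarithm Cost of Memoryless Probabilistic Search

Claude

*Autonomous unpublished manuscript*

*Abstract*—Devroye's probabilistic search compares a basepoint with a randomly drawn trial strategy on fresh measurements. Its best possible regret over $T$ measurements is studied when only the basepoint and the iteration number pass from one comparison to the next. There are $M\ge3$ strategies with Gaussian responses of unit variance, trials are drawn uniformly, and the regret must be subpolynomial in every environment. With preassigned sample sizes the regret grows faster than $\log^2T$, and no choice of the sequences is optimal. With sequential comparisons it can be logarithmic. However, if the basepoint converges with probability one, the coefficient of $\log T$ exceeds the Lai–Robbins constant by a factor of order at least $\log\log(1/D)$ for most small scales $D$ of the gaps. For rules that ignore the names of the strategies, the sharp constant in front of $\log\log(1/D)$ is shown to be $1/[M\log(M/(M-1))]$. If such a rule is shift invariant and measures every trial, the bound holds for equal gaps without the convergence hypothesis.

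## I. Introduction

In the strategy selection procedure of Devroye [1], a basepoint and a random trial strategy are each measured a number of times, and the trial takes over if its average is sufficiently better. Convergence is proved in [1] under mild conditions, and two questions are left open. Are there optimal number sequences for the search parameters? Can the parameters be adapted to the data while convergence is preserved? We answer both for the basic form of the procedure, in which no statistics are carried between iterations, and we find the limit of what adaptation can achieve.

The benchmark is the result of Lai and Robbins [2]. With unrestricted memory, a Gaussian strategy that is inferior by $\Delta$ contributes $(2/\Delta)\log T$ to the optimal regret. Liau *et al.* [3] come within a factor logarithmic in the gaps with a constant number of registers. They conjecture that an unbounded loss is necessary in their model, which differs from ours. The memory lower bounds of [4], [5] also restrict the number of passes or batches. Zhou and Spall [6] give convergence rates for a particular noisy random search.

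The closest work is that of de Heide *et al.* [7], where strategies are drawn at random, a fraction $p$ of them is optimal, and the smallest gap is $D$. They prove a lower bound of order $(\log T)/(pD)$ and an upper bound that is larger by $\log(1/D)$. Their method knows $T$ and stores on the order of $(\log T)/p$ strategies. Kalvit and Zeevi [8] study a related model with a known number of types.

We show that for memoryless search the lower bounds of [2], [7] are too small by a factor $\log\log(1/D)$, and we find the sharp constant. An iterated logarithm is familiar from Farrell's theorem on a single sequential test [9] and its extension by Chen and Li [10]. In the identification of the best strategy with error probability $\delta$, it is *added* to $\log(1/\delta)$ and disappears from the leading term as $\delta\to0$ [10], [11]. Here it *multiplies* $\log T$.

The final counting argument in our lower bound follows the ideas of [9], [10]. The new part is a reduction showing that every search in the class must run, in effect, a number of Farrell's tests proportional to $\log T$. The matching construction combines Robbins' tests of power one [12] with growing periods of exploitation between tests, a device used by Cover [13].

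## II. The Memoryless Search Procedure

Let $Z=\{z_1,\dots,z_M\}$, $M\ge3$, be the set of strategies. In an *environment*, the responses to $z_i$ are independent Gaussian variables with mean $Q(z_i)$ and variance one, and $Q$ has a unique minimizer. Unless stated otherwise this is $z_1$, and we write $\Delta_i=Q(z_i)-Q(z_1)$ and $D=\min_{i\ge2}\Delta_i$. Put $p=1/M$ and $a=-\log(1-p)$. Then $a<1/2$, and by convexity

$$1-px\ge e^{-ax},\qquad 0\le x\le1. \tag{1}$$

A *memoryless search* proceeds as follows.

1) The first basepoint $w_1$ is uniform on $Z$.
2) At iteration $j$, a trial $w_j^*$ is drawn uniformly from $Z$, independently of the past.
3) A rule measures the basepoint and the trial, one response at a time and in any order. It makes at least one measurement and stops with probability one, whatever the two means are. The numbers of measurements are $\lambda_{Bj}$ and $\lambda_{Tj}$.
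4) The rule sets $w_{j+1}=w_j$ or, provided that $\lambda_{Tj}\ge1$, it may set $w_{j+1}=w_j^*$. A change of basepoint is called a *move*.

The rule may be randomized. It may depend in any way on $j$, $w_j$, $w_j^*$, and the responses of the current iteration, but on nothing else. In particular, it is not told the total number of measurements made so far, since elapsed time can itself serve as a memory [14].

The search is *anonymous* if the rule does not depend on $(w_j,w_j^*)$. It is *shift invariant* if adding a constant to all responses changes none of its decisions.

A *scheduled search* is the procedure of [1] with uniform random trials and no learned statistics. Number sequences $\alpha_j\in[0,1]$, $\varepsilon_j\ge0$, $\lambda_{Bj}\ge1$, and $\lambda_{Tj}\ge1$ are fixed in advance. With probability $1-\alpha_j$ the trial is replaced by the basepoint. The basepoint and then the trial are measured, giving averages $\zeta_j$ and $\zeta_j^*$, and the trial is accepted if

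$$\zeta_j^*<\zeta_j-\varepsilon_j. \tag{2}$$

The *regret* $R(T)$ is the expected sum of the gaps of the strategies used in the first $T$ measurements. Let

$$C=\limsup_{T\to\infty}\frac{R(T)}{\log T},\qquad C^*=\sum_{i=2}^M\frac2{\Delta_i}. \tag{3}$$

A search is *uniformly good* if $R(T)=o(T^s)$ for all $s>0$ in every environment. Every uniformly good policy has $C\ge C^*$, and with unrestricted memory equality can be achieved [2]. A search is *convergent* if, in every environment and with probability one, $w_j$ is the best strategy for all large $j$. This is the strong conclusion of [1, Theorem 1].

## III. Preassigned Number Sequences

*Theorem 1:* i) For every uniformly good scheduled search there is a function $f(T)\to\infty$ such that $R(T)\ge Df(T)\log^2T$ in every environment.

ii) For every positive function $f(T)\to\infty$ there is a convergent scheduled search with $R(T)=O(f(T)\log^2T)$ in every environment.

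*Proof:* i) Let $\Lambda(T)$ be the sum of $\alpha_j\lambda_{Tj}$ over the iterations completed within $T$ measurements. In every environment $R(T)\ge(1-p)D\Lambda(T)$. It suffices to show that $\Lambda(T)/\log^2T\to\infty$.

Take an environment in which all gaps equal $d$. Let $u_j$ and $v_j$ be the probabilities that (2) accepts a trial that is worse by $d$ and better by $d$, respectively. Then $b_j=P\{w_j\ne z_1\}$ satisfies

$$b_{j+1}=b_j(1-\alpha_jpv_j)+(1-b_j)\alpha_j(1-p)u_j. \tag{4}$$

Put $y_j=-\log b_j$. By (1), $y_{j+1}-y_j\le a\alpha_jv_j<1$.

Suppose that $y_{j+1}>y_j\ge2$. Then (4) gives
$$\frac{v_j}{u_j}>\frac{(1-b_j)(1-p)}{b_jp}\ge e^{y_j}.$$
The Kullback–Leibler divergence between the two laws of $\zeta_j^*-\zeta_j$ is at most $2d^2\lambda_{Tj}$. It dominates the divergence between the two laws of the decision, so that
$$2d^2\lambda_{Tj}\ge v_j\log(v_j/u_j)-v_j\ge v_jy_j/2.$$
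Hence $y_{j+1}^2-y_j^2\le3y_ja\alpha_jv_j\le6d^2\alpha_j\lambda_{Tj}$. In all other cases $y_{j+1}\le\max(y_j,3)$. By induction,

$$y_j^2\le9+6d^2\sum_{k<j}\alpha_k\lambda_{Tk}. \tag{5}$$

Each measurement of iteration $j$ uses an inferior strategy with probability at least $\min(b_j,1-p)$. Therefore
$$R(T)\ge dT\exp\left(-\sqrt{9+6d^2\Lambda(T)}\right).$$
Since the search is uniformly good, $\liminf\Lambda(T)/\log^2T\ge1/(6d^2)$. The function $\Lambda$ does not depend on $d$, and we let $d\to0$.

ii) Put $\beta=a/2$ and
$$\varphi_j=\max\left\{1,\ \min\left[j,\ \inf\{f(T):T\ge e^{\beta(j-1)}\}\right]\right\}.$$
Choose $\alpha_j=1$, $\varepsilon_j=0$, $\lambda_{Tj}=\lceil j\varphi_j\rceil$, and $\lambda_{Bj}=\lambda_{Tj}+\lceil e^{\beta j}\rceil$. In any environment,
$$b_{j+1}\le(1-p)b_j+2e^{-\lambda_{Tj}D^2/8}.$$
Because $\varphi_j\to\infty$, it follows that $b_j=O(e^{-aj})$. Thus the search is convergent, and $\sum b_j\lambda_{Bj}<\infty$. An iteration $j$ that begins within $T$ measurements has $e^{\beta(j-1)}\le T$. The trials therefore take $O(f(T)\log^2T)$ measurements in all. This completes the proof.

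*Remark 1:* No optimal sequences exist. Given a uniformly good scheduled search, take $f$ from i) and apply ii) with $\sqrt{1+f}$. The ratio of the new regret to the old one tends to zero in every environment.

*Remark 2:* The square arises because logarithmically many trials must each be measured logarithmically often. Gong and Sellke [15] describe the same double payment in earlier identification algorithms.

## IV. Lower Bound for Adaptive Sampling

We call $\psi:(0,\infty)\to[0,\infty]$ a *Kraft function* if

$$\sum_{k=1}^\infty\exp\{-s\,\psi(d\rho^k)\}<\infty\qquad\text{for all }d>0,\ 0<\rho<1,\ s>1. \tag{6}$$

Such a function behaves like the length of a code for the scale of its argument. The main result says that these code lengths multiply the terms of $C^*$.

*Theorem 2:* Let a memoryless search be uniformly good and convergent, and let $x$ be real. There exist an index $i_0\ge2$ and Kraft functions $\psi_i$ such that, in every environment whose best strategy is $z_1$ with $Q(z_1)=x$,

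$$C\ge\frac pa\sum_{i\ge2,\ i\ne i_0}\frac{2\psi_i(\Delta_i)}{\Delta_i}. \tag{7}$$

If the search is anonymous, the $\psi_i$ coincide and the term $i_0$ is included in the sum.

*Proof:* If $C=\infty$ in all these environments, take $\psi_i\equiv\infty$. Assume from now on that $C<\infty$ in at least one of them.

*a) Preliminaries.* For $i\ge2$ and real $d$, let $P_d^{ji}$ be the law of iteration $j$ when the basepoint is $z_1$ with mean $x$ and the trial is $z_i$ with mean $x+d$. We write $\lambda_T$ for $\lambda_{Tj}$. The probability $P_d^{ji}\{\lambda_T\ge1\}$ does not depend on $d$. Let $\alpha_j$ be its maximum over $i$, and put $A_J=\sum_{j\le J}\alpha_j$.

Let $t\ge0$, $\eta>0$, and $c=t(d-d')^2/2$. For any event $B\subset\{1\le\lambda_T\le t\}$ of the iteration,

$$\left|P_d^{ji}\{\lambda_T>t\}-P_{d'}^{ji}\{\lambda_T>t\}\right|\le\alpha_j|d-d'|\sqrt t, \tag{8}$$

$$P_d^{ji}(B)\le\alpha_je^{-\eta^2c/4}+e^{(1+\eta)c}P_{d'}^{ji}(B). \tag{9}$$

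To see this, condition on the randomization and on all potential responses of the basepoint. This decides whether $\lambda_T\ge1$, and the events in question then depend only on the first $\lfloor t\rfloor$ responses of the trial. Pinsker's inequality gives (8). The log-likelihood ratio of these responses is Gaussian, with mean at most $c$ and variance at most $2c$. It exceeds $(1+\eta)c$ with probability at most $e^{-\eta^2c/4}$, which gives (9).

When $z_1$ is best, convergence implies that the basepoint remains at $z_1$ from some fixed iteration on with positive probability. Hence

$$\sum_jP_d^{ji}\{\text{move}\}<\infty,\qquad d>0. \tag{10}$$

Also $A_J\to\infty$. Otherwise, even when $z_1$ is not best, the basepoint would equal $z_1$ forever with probability at least $p\prod_j(1-(1-p)\alpha_j)>0$.

By (8), the Arzelà–Ascoli theorem, and a diagonal argument, there is an infinite set $\mathcal J$ of integers along which the limits

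$$F_i(d,t)=\lim_{J\in\mathcal J}\frac1{A_J}\sum_{j\le J}\min\left[P_d^{ji}\{\lambda_T>t\},\ P_0^{ji}\{\lambda_T>t\}\right] \tag{11}$$

exist for all $i\ge2$, $d\ge0$, and $t\ge0$. They lie in $[0,1]$ and are nonincreasing in $t$. All later limits in $J$ are taken along $\mathcal J$. Define

$$h_i=\lim_{t\to\infty}F_i(0,t),\qquad\nu_i(d)=\int_0^\infty F_i(d,t)\,dt,\qquad\psi_i(d)=\frac{d^2\nu_i(d)}{2h_i}, \tag{12}$$

the last when $h_i>0$.

*b) If $h_i>0$, then $\psi_i$ is a Kraft function.* We drop the index $i$. Fix $\eta\in(0,1/3)$, put $\xi=\eta h$, and choose $c_0\ge1$ with $e^{-\eta^2c_0/4}\le\xi$. For $d>0$ with $\psi(d)<\infty$, let
$$c=c_0+\frac{\psi(d)}{1-3\eta},\qquad t=\frac{2c}{d^2},\qquad t'=\frac{\xi^2}{d^2}.$$
Then $F(d,t)\le\nu(d)/t\le h-3\xi$. On the other hand, by (8) and (9), both probabilities in the minimum in (11) are at least
$$P_0^j\{\lambda_T>t'\}-2\xi\alpha_j-e^{(1+\eta)c}P_0^j\{t'<\lambda_T\le t\}.$$
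Let $\mu$ be the measure on the positive integers given by $\mu\{m\}=F(0,m-1)-F(0,m)$. Its mass is at most one. Averaging over $j$ and using $F(0,t')\ge h$, we obtain
$$\mu(t',t]\ge\xi e^{-(1+\eta)c}.$$

Apply this at the points $d_k=d\rho^k$ where $\psi$ is finite, with corresponding values $c_k,t_k,t_k'$. If $m\in(t_k',t_k]$, then $md_k^2>\xi^2$ and $1/c_k\le2/(md_k^2)$. For fixed $m$, the sum of $1/c_k$ over these $k$ is therefore at most $2/(\xi^2(1-\rho^2))$. Integration with respect to $\mu$ shows that
$$\sum_kc_k^{-1}e^{-(1+\eta)c_k}<\infty.$$
This implies (6) with $s=(1+2\eta)/(1-3\eta)$, and $\eta$ is arbitrarily small.

*c) The first $J$ iterations cannot last too long.* Let $i_0\ne i_1$ be the indices of the smallest and second smallest of $h_2,\dots,h_M$, and put $h=h_{i_1}$. This is where $M\ge3$ is needed. Fix an environment as in the theorem and $\delta>0$, and let

$$\ell=\left\lceil e^{(ah+3\delta)A_J}\right\rceil. \tag{13}$$

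Choose an integer $n\ge1$ with $F_i(0,n)<h+\delta$ for $i=i_0,i_1$.

For each $j$, generate independently a copy $\omega_j$ of iteration $j$ with basepoint $z_1$, including its trial. Let the search use $\omega_j$ whenever $w_j=z_1$. For $i\in\{i_0,i_1\}$, let $W_i$ be the total number of measurements in those $\omega_j$, $j\le J$, that contain no move and whose trial is not $z_i$. We claim that

$$P\{W_i>\ell\}\to0. \tag{14}$$

Change the mean of $z_i$ to $x-\epsilon$, where $\epsilon=\delta/(M\sqrt n)$, and use primes for the new environment. The law of $W_i$ is unchanged. Call $\omega_j$ *quiet* if it contains no move and, in case its trial is $z_i$, has $\lambda_T\le n$. Let $q_j=P'\{\omega_j\text{ is quiet}\}$. Since the trial may be $z_1$ itself, $q_j\ge p$. By (8),
$$q_j\ge1-pP_0^{ji}\{\lambda_T>n\}-r_j,$$
where
$$r_j=\alpha_j\epsilon\sqrt n+P_{-\epsilon}^{ji}\{\text{move},\ \lambda_T\le n\}+\sum_{k\ne1,i}P_{\Delta_k}^{jk}\{\text{move}\}.$$
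These two bounds and (1) give
$$\log q_j\ge\log(q_j+r_j)-Mr_j\ge-aP_0^{ji}\{\lambda_T>n\}-Mr_j.$$
Apply (9) to the middle term of $r_j$, with $d=-\epsilon$, $d'=\Delta_i$, and $\eta$ arbitrarily large. In view of (10), we get $\sum_{j\le J}r_j\le(\epsilon\sqrt n+o(1))A_J$. Thus the event
$$S=\{w_1=z_1\text{ and }\omega_1,\dots,\omega_J\text{ are quiet}\}$$
has $P'(S)\ge e^{-(ah+2\delta)A_J}$ for large $J$.

Given $S$, the $\omega_j$ remain independent. The conditioning removes only outcomes that contribute zero to $W_i$. It therefore makes each summand stochastically larger, and $P'\{W_i>\ell\mid S\}\ge P\{W_i>\ell\}$. Given $S$, the expected number of measurements with $z_i$ in the first $J$ iterations is at most $\sum_{j\le J}np\alpha_j/q_j\le nA_J$. Every other measurement has gap at least $\epsilon$ in the new environment. Consequently,
$$R'(\ell)\ge\epsilon P'(S)\left(\ell P\{W_i>\ell\}-nA_J\right),$$
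so that
$$P\{W_i>\ell\}\le nA_J/\ell+\epsilon^{-1}e^{-\delta A_J}R'(\ell).$$
The search is uniformly good and $\log\ell=O(A_J)$, so (14) follows.

Return to the original environment. The basepoint is $z_1$ from a finite random index on. The first $J$ iterations thus contain at most $W_{i_0}+W_{i_1}$ measurements, plus a finite random number that does not depend on $J$. With probability tending to one, they end within $3\ell$ measurements.

*d) The cost of these iterations.* Fix $t$. Let $Y_J$ be the sum, over $\omega_1,\dots,\omega_J$, of $\min(\lambda_T,t)$ times the gap of the trial. The terms are independent and bounded, the variance of $Y_J$ is $O(A_J)$, and
$$\liminf\frac{EY_J}{A_J}\ge p\sum_{i\ge2}\Delta_i\int_0^tF_i(\Delta_i,s)\,ds.$$
The corresponding sum for the actual search differs from $Y_J$ only in the finitely many iterations with $w_j\ne z_1$. By Chebyshev's inequality and c), the right side is also a lower bound for $\liminf R(3\ell)/A_J$.

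If $C<\infty$, then $R(3\ell)\le(C+o(1))(ah+3\delta)A_J$. Letting $t\to\infty$ and $\delta\to0$ yields

$$ahC\ge p\sum_{i\ge2}\Delta_i\nu_i(\Delta_i). \tag{15}$$

The right side is positive, because $\sum_iF_i(\Delta_i,t)\ge1$ for $t<1$. Since $C<\infty$ in some environment, $h>0$. For $i\ne i_0$ we have $h_i\ge h$, and (7) follows from (12), (15), and b). For an anonymous search all the $F_i$ coincide, so no term is lost. This completes the proof.

*Remark 3:* Let $\psi$ be a Kraft function and $0<\eta<1$. By (6), the number of $k\le K$ with $\psi(d\rho^k)\le(1-\eta)\log k$ is $O(K^{s(1-\eta)})$ for every $s>1$, and hence is $o(K)$. Suppose now that the ratios of the gaps are fixed and that $D=\rho^k$. Outside a set of $k$ of density zero, every $\psi_i(\Delta_i)$ in (7) is at least $(1-2\eta)\log\log(1/D)$. This is the sense in which the loss occurs at most scales.

## V. Organization of a Matching Search

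Choose $\eta\in(0,1/4)$, $\rho\in(0,1)$, and real numbers $y_0,y_1,\dots$ with $\sum_ke^{-y_k}\le\eta$. Let

$$\beta=-\log\left(1-p(1-2\eta)\right),\qquad n_j=\lceil e^{\beta j}\rceil,\qquad g(t)=\inf_{k\ge0}\left(\frac{\rho^k}2+\frac{y_k}{t\rho^k}\right). \tag{16}$$

At iteration $j$, measure the basepoint $n_j$ times, with average $\zeta$. Then measure the trial sequentially, and let $\zeta^*(t)$ be its average after $t$ measurements. Reject the trial as soon as $\zeta^*(t)-\zeta>g(t)$. If it has not been rejected by $t=n_j$, stop, and accept it if and only if $\zeta^*(n_j)<\zeta$. This search is anonymous and shift invariant, and it measures every trial.

*Theorem 3:* The search just described is convergent. In every environment, as $T\to\infty$,

$$R(T)\le\frac{p\log T}{\beta}\sum_{i\ge2}\Delta_iN(\Delta_i)+O(1), \tag{17}$$

where, with $k$ the least nonnegative integer such that $\rho^k\le\Delta$,
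$$N(\Delta)=\frac{2y_k}{(1-4\eta)\rho^{2k}}+\frac2{\eta^2\Delta^2}+1.$$
The same holds for non-Gaussian responses whose centered moment generating functions are at most $e^{\theta^2/2}$ for all real $\theta$.

*Proof:* Let $S_t$ be the centered sum of $t$ responses. For each $k$, the process $\exp(\rho^kS_t-t\rho^{2k}/2)$ is a nonnegative supermartingale starting at one, so it exceeds $e^{y_k}$ with probability at most $e^{-y_k}$. Hence $S_t/t>g(t)$ occurs for some $t$ with probability at most $\eta$.

Put $\gamma_j=2e^{-n_jD^2/8}$. If the trial is $z_1$ and the basepoint is inferior, then $\zeta^*(n_j)<Q(z_1)+D/2\le\zeta$ with probability at least $1-\gamma_j$. The trial is therefore accepted with probability at least $1-\eta-\gamma_j$. Similarly, the basepoint $z_1$ is lost with probability at most $\gamma_j$. Thus $b_j=P\{w_j\ne z_1\}$ satisfies
$$b_{j+1}\le(1-p(1-\eta))b_j+\gamma_j.$$
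Since $\gamma_j$ decreases faster than any exponential, $b_j=O((1-p(1-\eta))^j)$, and $\sum b_jn_j<\infty$. The search is convergent, and iterations with an inferior basepoint contribute $O(1)$ to the regret.

Now let the basepoint be $z_1$ and let the trial have gap $\Delta>0$. For $t\ge2y_k/((1-4\eta)\rho^{2k})$ we have $g(t)\le(1-2\eta)\Delta$. For such $t$, the inequalities $\zeta\le Q(z_1)+\eta\Delta$ and $\lambda_{Tj}>t$ force $\zeta^*(t)$ to lie at least $\eta\Delta$ below its mean. This has probability at most $e^{-t\eta^2\Delta^2/2}$. Summing over $t$ gives
$$E\lambda_{Tj}\le N(\Delta)+n_je^{-n_j\eta^2\Delta^2/2}.$$
The last term is summable in $j$. At most $1+\beta^{-1}\log T$ iterations begin within $T$ measurements, and (17) follows. This completes the proof.

*Corollary:* Fix $Q(z_1)$ and the ratios $\Delta_i/D$. Taking the infimum over all anonymous, uniformly good, convergent memoryless searches,

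$$\inf\ \limsup_{D\to0}\frac{C}{C^*\log\log(1/D)}=\frac pa=\frac1{M\log\frac M{M-1}}. \tag{18}$$

*Proof:* Theorem 2 and Remark 3 give the lower bound. For the upper bound take $y_k=y_0+(1+\eta)\log(k+1)$ with $y_0$ large. For small $\Delta$, the index $k$ in Theorem 3 satisfies $\rho^k>\rho\Delta$ and $\log k\sim\log\log(1/\Delta)$. The upper limit in (18) is then at most $p(1+\eta)/(\beta(1-4\eta)\rho^2)$. Let $\eta\to0$ and $\rho\to1$.

*Remark 4:* If $\psi$ is any finite Kraft function, we may take $y_k=(1+\eta)\psi(\rho^k)+\text{const}$. For small gaps on the grid $\{\rho^k\}$, (17) then matches the anonymous form of (7) within a factor arbitrarily close to one. Thus the whole tradeoff between scales described by (6) is attainable.

*Remark 5:* The proof of Theorem 3 also applies when trials come from a population with responses in $[0,1]$, a fraction at least $p$ of optimal strategies, and all other gaps at least $D$. One only reads "an optimal strategy" for $z_1$. The coefficient of $\log T$ is at most $\beta^{-1}\sup_{D\le\Delta\le1}\Delta N(\Delta)$. With the $y_k$ of the Corollary, this is $O(\log\log(1/D)/(pD))$ as $D\to0$. It improves the factor $\log(1/D)$ of [7], with two stored strategies and no knowledge of $T$. Unlike the bound of [7], ours has an additive term that depends on the environment.

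One might hope to evade Theorem 2 by letting the basepoint wander, so that its position stores information. For equal gaps, and for rules with the symmetries of (2), this does not help.

*Theorem 4:* Let a memoryless search be uniformly good, anonymous, and shift invariant, with $\lambda_{Tj}\ge1$ always. It need not be convergent. There is a Kraft function $\psi$ such that, whenever $\Delta_2=\dots=\Delta_M=D$,

$$C\ge\frac pa\,C^*\,\psi(D). \tag{19}$$

The Appendix contains the proof. Since the search of Theorem 3 belongs to this class, (18) holds for the class as well when the gaps are equal.

## VI. Conclusion

For uniformly good memoryless search among three or more Gaussian strategies, preassigned sequences cost more than $\log^2T$ and admit no optimum. Sequential rejection of the trials reduces the regret to order $\log T$ and preserves convergence. Under the hypotheses of Theorem 2 or Theorem 4, no further adaptation removes the factor $\log\log(1/D)$.

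These bounds do not apply to the learned selection probabilities of [1, Section V]. They give a quantitative reason for keeping such statistics. The exact constant for rules that use the names of the strategies is not determined here.

## Appendix

*Proof of Theorem 4*

Here $\alpha_j=1$ and $A_J=J$. Define $\mathcal J$, $F$, $h$, $\nu$, and $\psi$ by (11) and (12). Neither these definitions nor part b) of the proof of Theorem 2 requires convergence. If $C=\infty$ for all $D$, take $\psi\equiv\infty$. Otherwise fix $D$ with $C<\infty$, and let $P$ refer to the means $(0,D,\dots,D)$.

Fix $\delta>0$ and take $\ell$ from (13). Call an iteration *long* if it has more than $\ell$ measurements. We shall prove that

$$P\{\text{one of the first }J\text{ iterations is long}\}\to0. \tag{20}$$

This suffices. Each trial is inferior with probability $1-p$, and $\lambda_T$ then has its law under $P_D^j$ or $P_0^j$, according to the basepoint. Hence (20) implies, for each $t$,
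$$R(J\ell)\ge(1-p)DJ\int_0^tF(D,s)\,ds-o(J).$$
As in (15), we obtain $ahC\ge(1-p)D\nu(D)>0$. Therefore $h>0$, and (19) follows.

*1) Choice of a block.* Suppose that (20) fails. Call a strategy *good* if its mean is $0$ and *bad* if its mean is $D$. Fix an integer $L\ge10(\log2)/\delta$, and divide $1,\dots,J$ into $L$ consecutive blocks of length at most $2J/L$. Take the first block for which the probability of containing a long iteration does not tend to zero. Let $m=m(J)$ be its first index.

The probability of a long iteration before $m$ tends to zero. Along a subsequence, there are a constant $\gamma>0$ and a class $G$, either good or bad, such that

$$P\{w_m\in G\}\ge\gamma,\qquad P\{\text{the block has a long iteration}\mid w_m\in G\}\ge\gamma. \tag{21}$$

Choose $n$ with $F(0,n)<h+\delta$, and put $\tau_j=P_0^j\{\lambda_T>n\}$. An integer $n'\ge n$ will be chosen below. Call an iteration *heavy* if it opposes a good and a bad strategy and the bad one is measured more than $n'$ times. Let $I$ count the heavy iterations before $m$. If no iteration before $m$ is long, they all end within $J\ell$ measurements. Since $R(J\ell)=O(J)$,

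$$EI\le\frac{R(J\ell)}{Dn'}+o(J)\le\left(\frac{K_0}{n'}+o(1)\right)J, \tag{22}$$

where $K_0$ does not depend on $n'$.

*2) An auxiliary process.* The *outcome* $o$ of an iteration consists of $\lambda_B$, $\lambda_T$, and the decision. By anonymity and shift invariance, its law $q_j(d;o)$ depends only on $j$ and on $d=Q(w_j^*)-Q(w_j)$.

Let $P^{(\epsilon)}$ refer to the means $(0,-\epsilon,D,\dots,D)$. Under $P^{(0)}$, both $z_1$ and $z_2$ are good. Construct a law $\tilde P$ from $P^{(0)}$ by changing the probabilities $p\,q_j(d;o)$ of the pairs (trial, outcome) as follows.

- If the basepoint is good, delete the pairs in which the trial is the other good strategy and $\lambda_T>n$.
- If the basepoint is bad, multiply the probabilities of the pairs with a good trial by $1-\tau_j/2$.

In both cases the mass removed is $p\tau_j$, and we divide by $1-p\tau_j$. By (1), for large $J$ and all events determined by $w_1$ and the first $J$ trials and outcomes,

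$$P^{(0)}\ge e^{-a(h+\delta)J}\tilde P. \tag{23}$$

The *coarse record* lists the outcomes and the classes of the basepoints and trials. Under both $P$ and $\tilde P$, its next step depends on the past only through the class of the basepoint. The trial is good with probability $p$ under $P$, and with probability $1-(1-2p)/(1-p\tau_j)\in[p,2p]$ under $\tilde P$. Since $p\le1/3$, every one-step probability of the coarse record under $\tilde P$ is at least half of its value under $P$. For a step opposing a good and a bad strategy, it is at most twice that value.

*3) Comparison of the two processes.* Under either law, the probability $g_j$ that $w_j$ lies in a given class satisfies a recursion
$$g_{j+1}=\Phi(g_j,\pi_j),\qquad\Phi(g,\pi)=g\,(1-(1-\pi)u_j)+(1-g)\pi v_j.$$
Here $\pi_j\in[p,1-p]$ is the probability that the trial lies in that class. The acceptance probabilities $u_j,v_j\in[0,1]$ are common to both laws, and $g_1\ge p$. The function $\Phi$ is nondecreasing in $g$.

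Choose $K\ge1$ with $(1-p)^K\le p$. For $\pi,\pi'\in[p,1-p]$ we have
$$\Phi(pg^K,\pi')\ge p\,\Phi(g,\pi)^K.$$
Indeed, the difference is concave in $(u_j,v_j)$, so only the corners of the unit square need checking. At $(0,0)$ there is equality. At $(1,0)$ the claim follows from $\pi'\ge\pi^K$. When $v_j=1$, the left side is at least $\pi'\ge p$.

By induction, applied in both directions, each class $H$ satisfies

$$p\,P\{w_j\in H\}^K\le\tilde P\{w_j\in H\}\le\left(M\,P\{w_j\in H\}\right)^{1/K}. \tag{24}$$

Summing over the two classes and using the last assertion of step 2, we obtain
$$\tilde P\{j\text{ is heavy}\}\le4\left(M\,P\{j\text{ is heavy}\}\right)^{1/K}.$$
By concavity, $\tilde EI\le4J(M\,EI/J)^{1/K}$. In view of (22) and Markov's inequality, we can fix $n'$ so that $\tilde P\{I>J/L\}\le p\gamma^K/2$ for large $J$. Then (21) and (24) give
$$\tilde P\{w_m\in G,\ I\le J/L\}\ge p\gamma^K/2.$$

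Let $B$ be the event that $I\le J/L$ and the block contains a long iteration. The Markov property, (21), and the one-step comparison within the block yield

$$\tilde P(B)\ge\tfrac12p\gamma^{K+1}2^{-2J/L}. \tag{25}$$

*4) Keeping $z_2$ out of precise comparisons.* Let $A$ be the event that the following three conditions hold.

- One of the first $J$ iterations is long, and $z_2$ takes no part in the first long one.
- Before that iteration, $\lambda_T\le n$ whenever $z_2$ meets $z_1$.
- Before that iteration, whenever $z_2$ meets some $z_i$ with $i\ge3$, the latter is measured at most $n'$ times.

The second condition holds automatically under $\tilde P$. Given the coarse record, the good strategies receive their names under $\tilde P$ as follows. A good $w_1$ and each good trial are named $z_1$ or $z_2$ by independent fair coins. The only exception is a good trial facing a good basepoint with $\lambda_T>n$, which inherits the name of the basepoint. Any $k$ specified appearances of good strategies are therefore all named $z_1$ with conditional probability at least $2^{-k}$.

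On $B$, at most $3J/L$ heavy iterations precede the first long one. Thus $\tilde P(A)\ge2^{-3J/L-2}\tilde P(B)$. By (23), (25), the choice of $L$, and $a<1/2$, we have for large $J$

$$P^{(0)}(A)\ge e^{-(ah+\delta)J}. \tag{26}$$

*5) Making $z_2$ the best strategy.* Let $r>1$. Consider an iteration in which $z_2$ meets another strategy. The outcomes permitted by $A$ use at most $n'$ responses of one specified participant. By shift invariance, the change from $d$ to $d'=d\pm\epsilon$ may be made by shifting the mean of that participant alone. Jensen's inequality, applied to the likelihood ratio of $n'$ Gaussian responses, gives
$$\sum_{o\text{ permitted}}q_j(d;o)^r\,q_j(d';o)^{1-r}\le e^{r(r-1)\epsilon^2n'/2}.$$
In all other iterations the two laws agree.

Write $A$ as a disjoint union of records $\sigma$, each consisting of $w_1$ and the trials and outcomes up to the first long iteration. Multiplying the last bound over at most $J$ steps, we get
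$$\sum_\sigma P^{(0)}(\sigma)^r\,P^{(\epsilon)}(\sigma)^{1-r}\le e^{r(r-1)\epsilon^2n'J/2}.$$
Hölder's inequality then gives
$$P^{(\epsilon)}(A)\ge P^{(0)}(A)^{r/(r-1)}e^{-r\epsilon^2n'J/2}.$$
Choose $r$ large and then $\epsilon>0$ small, both independent of $J$. By (26), $P^{(\epsilon)}(A)\ge e^{-(ah+2\delta)J}$.

On $A$, the first $\ell$ measurements of the first long iteration lie among the first $J\ell$ measurements of the search. None of them uses $z_2$, which is now the unique best strategy. The regret in this fixed environment therefore satisfies
$$R^{(\epsilon)}(J\ell)\ge\epsilon\,\ell\,P^{(\epsilon)}(A)\ge\epsilon\,e^{\delta J}$$
for infinitely many $J$, while $\log(J\ell)=O(J)$. This contradicts the assumption that the search is uniformly good. Hence (20) holds, and Theorem 4 is proved.
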